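# Near-Optimal Stochastic Control of Coded Computation Offloading to Many Helpers with Dynamically Loaded CPUs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A device with a deadline can save energy by offloading work to helpers whose CPUs are only intermittently free. Tao, You, Zhang and Huang solved this control problem for one helper without a buffer and proposed heuristics for one helper with a buffer. With $N$ helpers, the state space of dynamic programming is exponential in $N$. We show that this curse of dimensionality can be avoided for tasks that are complete once any $D$ bits have been computed. These include ideally coded tasks, and uncoded divisible tasks when at most one helper has a buffer.

Energy costs are monomials of order between 2 and 5. Buffer sizes and spare CPU capacities are arbitrary. Channels and CPUs may have any finitely supported joint law, accessed only through a conditional simulator. For every fixed $\varepsilon>0$, we give a causal policy that always meets the deadline and uses no more expected energy than the optimal causal policy needs for $(1+\varepsilon)D$ bits. Its expected running time is polynomial in $N$, the number of slots, and a cost ratio $\kappa$. For busy/idle CPUs with zero or large buffers, it is within a factor $(1+\varepsilon)^5$ of the optimum for the same task. The degree of the polynomial grows rapidly with $1/\varepsilon$. We also show that polynomial dependence on $\kappa$ is necessary, and that with replication in place of coding, approximating the optimum within any constant factor is NP-hard.

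## I. Introduction

An opportunistic helper, such as an access point or a smartphone, computes for other devices only when its own workload permits. Data sent to a busy helper wait in a buffer, and the sender does not know whether they will be processed in time. A user surrounded by many helpers must therefore decide in every slot how much to send to each of them, paying for transmission now and learning the outcome later. The helpers' loads and channels may be correlated with one another and over time. This paper asks whether such a system can be controlled almost optimally without enumerating its states.

### A. Prior Works

*1) Offloading to opportunistic helpers.* Minimum-energy transmission under a deadline is a classical application of dynamic programming (DP) [3], and monomial costs give explicit policies for a single link [4]. You and Huang [2] studied a helper whose CPU profile is known in advance. Tao, You, Zhang and Huang [1] introduced the causal problem considered here, with one helper and two-state Markov models for its CPU and channel. They found the optimal policy for a zero buffer. For nonzero buffers they identified the curse of dimensionality as the obstacle and supported approximate policies by simulation. They listed finite helper capacity and collaborative offloading as future directions. Coded computing [5], [6] provides our task model for many helpers, in which any sufficiently large collection of results completes the task.

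*2) Multistage stochastic optimization with a simulator.* The approximation schemes of Swamy and Shmoys [7] allow arbitrary correlations but are polynomial only for a fixed number of stages. Chen and Goldberg [8] removed that restriction for optimal stopping. Cetin, Chen and Goldberg [9] and Zhang and Jaillet [10] did so for packing and convex problems by evaluating gradient methods recursively. The guarantees in [9], [10] are additive, at a cost exponential in a power of the inverse accuracy. In offloading, the optimum can be smaller than the cost of last-minute local computing by a polynomial factor in the system parameters. A direct use of those bounds then takes exponential time.

The closest work in technique is that of Cohen and Roghani [11] on local algorithms for bipartite matching. They sample exactly from the iterates of a deterministic optimizer, using recursive rejection sampling and Bernoulli factories with constant branching per round. Section VI applies the same principle to a differential equation on the scenario tree. We also use Huber's Bernoulli factory [12], Poisson thinning as in exact simulation of diffusions [13], and Baker's shifting technique [14]. Continuous-time price dynamics are familiar from network rate control [15].

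### B. Contributions

To our knowledge, this is the first approximation scheme for causal offloading to arbitrarily many buffered helpers. Under the model of Section II, the results are as follows.

1. *Busy/idle helpers.* For the CPU model of [1] and any buffer sizes, we match the optimal energy for a task $1+\varepsilon$ times larger. The expected time is $(NK\kappa/\varepsilon)^{O(\varepsilon^{-3})}$, where $K$ is the number of slots.
2. *Helpers with finite capacity.* The same guarantee holds for arbitrary random spare capacities, with exponent $O(\varepsilon^{-16})$.
3. *Limits.* With replication in place of coding, no constant-factor approximation is possible in polynomial time unless $\mathrm P=\mathrm{NP}$. In the coded model, any constant-factor policy needs $\Omega(\kappa^{1/4})$ simulator calls in the worst case.

The proof has two main new ingredients. One is a smooth approximation of a finite-buffer queue whose derivatives are stable in relative terms, uniformly in $N$ and $K$. The other is a price flow that nearly solves the control problem in logarithmic time while every variable moves at bounded relative speed.

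Sections II and III give the model and the main theorem. Sections IV–VI construct the policy. Section VII presents the lower bounds, and Section VIII concludes.

## II. System Model

A user must finish a $D$-bit task in $K$ slots. Resource $0$ is its own CPU, and resources $1,\dots,N$ are helpers. We write $j=(i,k)$ for resource $i$ in slot $k$, and put $n=(N+1)K$.

### A. Models of Local Computing and Computation Offloading

Assigning $u_j\ge0$ bits to $j$ costs energy $c_ju_j^{m_j}$. Data are continuously divisible. The order $m_j=m_i\in[2,5]$ is known. For local computing, $c_{0,k}=\alpha$ is a known constant. For a helper, $c_{i,k}>0$ is random and inversely proportional to the channel gain.

**Assumption 1 (Cost Ratio).** A number $\kappa\ge2$ is known such that $\alpha D^{m_0}\le\kappa\,c_jD^{m_j}$ always holds for all $j$.

This limits how good a channel can be relative to local computing. Channels may be arbitrarily bad.

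### B. Helper CPU Model

Helper $i$ has a buffer of size $Q_i\in[0,\infty]$ and a random spare capacity $s_{i,k}\in[0,\infty]$ in slot $k$. Starting from $q_{i,1}=0$, its computed and buffered amounts are

$$
d_{i,k}=\min\{s_{i,k},\,q_{i,k}+u_{i,k}\},\qquad
q_{i,k+1}=\min\{Q_i,\,q_{i,k}+u_{i,k}-d_{i,k}\}.
$$

Overflow is discarded. The *yield* of an allocation is

$$
\varphi(u)=\sum_k u_{0,k}+\sum_{i\ge1}\sum_k d_{i,k}.
$$

The CPUs are *busy/idle* if all $s_{i,k}\in\{0,\infty\}$, as in [1].

### C. Model of Opportunistic Computation Offloading

**Assumption 2 (Causal Information and Simulator).** A scenario $\omega=(\omega_1,\dots,\omega_K)$ is drawn from an arbitrary finitely supported law that the actions do not affect. At the start of slot $k$, the user observes the history $(\omega_1,\dots,\omega_k)$, which specifies all $c_{i,k}$ and $s_{i,k}$. Given any history of positive probability, a simulator returns an independent scenario from the conditional law.

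Let $\mathcal F_k$ denote the information in slot $k$. Running time counts simulator calls, uniform random numbers, and elementary operations on reals, including exponentials and logarithms. No bound below depends on the number of scenarios.

**Assumption 3 (Interchangeable Work).** The task is complete when $\varphi(u)\ge D$.

**Remark 1 (Scope).** Assumption 3 describes an ideally coded task, with coding overhead ignored. If at most one helper has a buffer, it also holds for any bitwise divisible task without coding. Feed that helper from the end of the file and all other resources from the beginning. The user knows at once what would be discarded, so the computed parts form a suffix and a prefix. They cover the file when $\varphi(u)\ge D$.

## III. Problem Formulation and Main Result

A causal policy is a nonnegative random vector $u$ in which $u_{i,k}$ is $\mathcal F_k$-measurable. The problem is

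$$
\textbf{(P1)}\qquad J^*(D)=\min_{u\ \rm causal}\ F(u):=\mathsf E\sum_jc_ju_j^{m_j}
\quad\text{s.t. }\varphi(u)\ge D\text{ in every scenario}.
$$

Randomization cannot lower this value, because a feasible randomized policy is a mixture of feasible deterministic ones.

Every policy admissible in [1] is feasible for P1 with the same energy. P1 is slightly more permissive: the user may start computing data that are still in a buffer, which [1] allows only in the last slot.

**Theorem 1 (Near-Optimal Control of Many Helpers).** Under Assumptions 1–3, for every $\varepsilon\in(0,1]$ there is a randomized causal policy that always completes the task and has expected energy at most $J^*((1+\varepsilon)D)$. Its expected total running time is

$$
(n\kappa/\varepsilon)^{O(\varepsilon^{-3})}\ \text{ for busy/idle CPUs},\qquad
(n\kappa/\varepsilon)^{O(\varepsilon^{-16})}\ \text{ in general}.
$$

The implied constants are absolute.

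*Proof:* See Appendix E.

**Corollary 1 (Comparison at the Same Task Size).** The expected energy is at most $(1+\varepsilon)^5$ times the optimum for $D$ bits in the system whose capacities and buffers are divided by $1+\varepsilon$. If the CPUs are busy/idle and each $Q_i$ is zero or at least $D$, then expected energy at most $(1+\varepsilon)^5J^*(D)$ is achieved.

*Proof:* Multiplying actions, capacities and buffers by $1+\varepsilon$ multiplies the yield by $1+\varepsilon$ and the energy by at most $(1+\varepsilon)^5$. For the second claim, run the policy with each $Q_i\ge D$ replaced by $\infty$. This preserves $\min\{D,\varphi\}$, and the resulting system is unchanged by scaling. ∎

*Normalization.* From here through Section VI, we choose units with $(1+\varepsilon)D=1$ and $\alpha=1$. After multiplying $\kappa$ by $8$, we have $c_j\ge1/\kappa$. Put

$$
J=J^*(1),\qquad \eta=1/\lceil100/\varepsilon\rceil,\qquad y_0=\kappa^{-1}(\eta/n)^5 .
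$$

An allocation with yield at least $1$ has some $u_j\ge1/n$. Hence

$$
y_0\le\eta^5J. \tag{1}
$$

Outside the busy/idle case, we replace each $s_{i,k}$ by $\min\{s_{i,k},1\}$. This preserves $\min\{1,\varphi\}$. Indeed, the two queues agree until the original one computes more than $1$ in a slot, and the new one then computes $1$.

## IV. Computation Offloading Control: Smoothing the Helper Queues

Fix a scenario. For busy/idle CPUs, call a maximal set of consecutive busy slots of one helper a *run* if an idle slot follows it. Let $\mathcal R$ contain the local indices and the indices of idle helpers. Writing $u(A)=\sum_{j\in A}u_j$, we have

$$
\varphi(u)=u(\mathcal R)+\sum_{i}\ \sum_{\text{runs }A\text{ of }i}\min\{u(A),Q_i\}. \tag{2}
$$

For finite capacities, the corresponding expression is a minimum cut.

**Lemma 1 (Yield of One Helper).** Consider a helper with buffer $Q$ and finite capacities $s_k$. Let $S_k=s_1+\dots+s_k$, $S_0=0$, and $I_k=[S_{k-1},\min\{S_k+Q,S_K\}]$. The helper computes in total

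$$
\min_{A\subseteq\{1,\dots,K\}}\Big(\Big|\bigcup_{k\in A}I_k\Big|+\sum_{k\notin A}u_k\Big),
$$

where $|\cdot|$ denotes length.

*Proof:* See Appendix A.

In both cases, $\varphi$ is a minimum of functions $b+u(A)$ with $b\ge0$. It is therefore nondecreasing, and for $v\ge0$ and $t\in[0,1]$,

$$
\varphi(tu)\ge t\varphi(u),\qquad
\varphi(u+v)\le\varphi(u)+\sum_jv_j,\qquad
\varphi(\min\{u,1\})\ge\min\{\varphi(u),1\}. \tag{3}
$$

**Definition 1 (Formula).** A formula is built from positive variables and positive constants using products of two formulas, real powers, and finite sums of any length. Variables have degree $1$ and constants have degree $0$. A product adds degrees, the power $a$ multiplies the degree by $|a|$, and a sum takes the largest degree of its terms. The *order* is the largest degree of any subformula. The *depth* is the nesting depth of the operations.

Set $(\Lambda,M)=(1/\eta,\,1)$ for busy/idle CPUs and $(\Lambda,M)=(30\eta^{-5},\,60\eta^{-5})$ otherwise.

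**Lemma 2 (Smooth Yield).** For each scenario there is a smooth concave function $\Phi$ on $(0,\infty)^n$, with gradient $\theta=\nabla\Phi$ and intercept $\beta(z)=\Phi(z)-\theta(z)\cdot z$, such that:

(a) $\varphi\le\Phi\le(1+15\eta)\varphi+\eta$.

(b) $0<\theta_j\le3$ and $\theta_{0,K}\ge1$. Also, $\theta_j(z)\ge1/4$ if $\sum_lz_l\le\eta$.

(c) If $\tau\ge0$ and $z'\ge e^{-\tau}z$ coordinatewise, then $\theta_j(z')\le Me^{(\Lambda+1)\tau}\theta_j(z)$.

(d) The functions $\theta_j$ and $\beta$ are formulas of depth $O(1)$ and order $O(\Lambda)$. They can be written down in time $2^{O(\Lambda)}n^{O(1)}$.

*Proof:* See Appendix B.

**Remark 2 (One-Sided Stability).** Property (c) puts no upper bound on $z'$. The marginal value of sending data can rise substantially only when loads fall. The flow below limits the rate at which loads fall.

## V. Computation Offloading Control: A Price Flow

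We introduce an artificial time $t\ge0$, unrelated to the slots. The flow has a price $Y(t)$ for each scenario. For each $j=(i,k)$, it has a smoothed load $Z_j(t)$ for each history of length $k$. With $\theta$ and $\beta$ evaluated at $Z(t)$, define

$$
p_j=\mathsf E[Y\theta_j\mid\mathcal F_k],\qquad
U_j=\Big(\frac{p_j}{m_jc_j}\Big)^{1/(m_j-1)},\qquad
W=\beta+\theta\cdot U. \tag{4}
$$

Thus $U_j$ is the causal action whose marginal energy equals its price $p_j$. The quantity $W$ is the tangent estimate of the yield of $U$. The flow is

$$
\dot Z_j=U_j-Z_j,\qquad \dot Y=Y\,\frac{1-W}{1+W},\qquad
Z_j(0)=\eta/n,\quad Y(0)=y_0. \tag{5}
$$

Let

$$
R=M(\Lambda+3),\qquad L=\log(5/y_0),\qquad T=\frac{2L+1}{\eta},\qquad
\bar u=\frac1T\int_0^TU(t)\,dt .
$$

**Lemma 3 (Properties of the Flow).** The flow exists for all $t\ge0$ and satisfies:

(a) $Y\le5$, $p_j\le15$, and $U_j\le RZ_j$ at all times.

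(b) $\bar u$ is causal, and $F(\bar u)\le J+2y_0$.

(c) $\varphi(\bar u)\ge1-18\eta$ in every scenario.

*Proof:* See Appendix C.

## VI. Computation Offloading Control: Online Implementation

The flow has variables at every node of the scenario tree, so it is too large to integrate numerically. The user, however, needs $\bar u$ only along the realized history. Because the variables move at bounded relative speed, we can sample exactly from the sums in (4) at a cost exponential in $t$. This cost is polynomial because $T$ is logarithmic.

**Lemma 4 (Local Evaluation).** Given a history of length $k$, an index $j=(i,k)$ and $\delta\in(0,1)$, one can compute $\hat u_j\ge0$ such that, with probability at least $1-\delta$,

$$
(1-3\eta)\bar u_j\le\hat u_j\le(1-\eta)\bar u_j .
$$

The expected time is $e^{O(M\Lambda^2T)}\log(2/\delta)$.

*Proof:* See Appendix D.

**Algorithm 1 (Offloading Policy).** In each slot $k$:

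- **Step 1.** For every $j=(i,k)$, compute $\hat u_j$ by Lemma 4 with $\delta=y_0/(8n^2)$.
- **Step 2.** Set $u_j=\min\{\hat u_j,\ 1,\ (15/(m_jc_j))^{1/(m_j-1)}\}$.
- **Step 3.** If $k=K$, compute $\varphi(u)$ and increase $u_{0,K}$ by $(D-\varphi(u))^+$.
- **Step 4.** Carry out the actions of slot $k$.

Step 3 plays the role of demand-computing in [1]. It changes the allocation only if one of the estimates fails.

## VII. Lower Bounds and Discussions

### A. Effect of Coding

In the *replication model*, the task is the interval $[0,D]$. Action $j$ assigns a measurable subset of length $u_j$, and these subsets may overlap. Every point must be computed at least once.

**Proposition 1 (Hardness without Coding).** In the replication model, approximating the minimum expected energy within any constant factor is NP-hard. This holds with $K=2$, cubic costs, busy/idle CPUs, infinite buffers, an explicit list of scenarios, and $\kappa$ polynomial in the input size.

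*Proof:* See Appendix F.

Under Assumption 3, the same instances have a $(1+\varepsilon)^5$-approximate policy by Corollary 1. Coding therefore changes the computational complexity of the control problem.

### B. Effect of the Cost Ratio

**Proposition 2 (Necessary Simulation Effort).** Fix $\gamma\ge1$. Suppose a policy accesses the law only through the simulator, always completes the task, and has expected energy at most $\gamma J^*(D)$ on every instance. As $\kappa\to\infty$, its worst-case expected number of simulator calls is $\Omega(\kappa^{1/4})$, even for $N=1$ and $K=2$.

*Proof:* See Appendix G.

## VIII. Concluding Remarks

For interchangeable work, monomial costs and fixed accuracy, near-optimal causal offloading takes time polynomial in the number of helpers, the deadline and the cost ratio. This holds under arbitrary correlations, with finite buffers and finite CPU capacities.

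The exponents are large, so Algorithm 1 establishes tractability but is not a practical controller. We do not know whether the running time can be made polynomial in $1/\varepsilon$, or whether the slack in task size can be removed for small buffers and finite capacities. Our results also leave open the case of several buffered helpers when neither coding nor replication is allowed.

## Appendix

### A. Proof of Lemma 1

Identify the capacity of slot $k$ with $[S_{k-1},S_k]$, used from left to right. Serve data in order of arrival, and discard the newest data on overflow. Discarded data then always belong to the current slot.

At most $Q$ bits wait after slot $k$, and they are served without interruption from position $S_k$. Data from slot $k$ can therefore be served only inside $I_k$. This shows that every $A$ gives an upper bound.

For equality, call slot $l$ *full* if $d_l=s_l$. Call it *lossy* if it discards data, or if $l=K$ and data remain. A lossy slot is full. Let $A$ contain each $k$ for which some $l\ge k$ is lossy and all of $k,\dots,l$ are full.

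If some data from slot $k$ are never served, then either $k$ is lossy or those data wait through slot $K$. In both cases $k\in A$. So all data from outside $A$ are served.

Let $k,\dots,l$ be a maximal sequence of consecutive slots in $A$. By maximality, $l$ is lossy, and either $k=1$ or slot $k-1$ is not full. Hence $q_k=0$, and data from this sequence fill $[S_{k-1},S_l]$. If $l<K$, another $Q$ bits of these data are waiting, and they fill $[S_l,\min\{S_l+Q,S_K\}]$. Thus data from $A$ fill $\bigcup_{k\in A}I_k$, which gives equality. ∎

### B. Proof of Lemma 2

Define the soft minimum

$$
\operatorname{sm}(y_1,\dots,y_l)=\Big(\sum_{a}y_a^{-\Lambda}\Big)^{-1/\Lambda}.
$$

It is increasing, concave and homogeneous of degree one. It lies between $l^{-1/\Lambda}\min_ay_a$ and $\min_ay_a$, and

$$
\partial\operatorname{sm}/\partial y_a=(\operatorname{sm}/y_a)^{\Lambda+1}. \tag{6}
$$

In particular, $\partial_y\operatorname{sm}(y,Q)=\psi(y/Q)$, where $\psi(x)=(1+x^\Lambda)^{-1-1/\Lambda}$. The function $\psi$ is decreasing and at most $1$, and

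$$
\psi(1)\ge\tfrac14,\qquad \psi(e^{-\tau}x)\le e^{(\Lambda+1)\tau}\psi(x)\quad(\tau\ge0). \tag{7}
$$

Let $\Phi_0(z)=\operatorname{sm}(\sum_jz_j,\eta)$, which lies in $(0,\eta)$.

*1) Busy/idle CPUs.* In (2), omit runs with $Q_i=0$ and move runs with $Q_i=\infty$ into $\mathcal R$. Put

$$
\Phi(z)=\Phi_0(z)+z(\mathcal R)+2^\eta\sum_i\sum_{\text{runs }A\text{ of }i}\operatorname{sm}(z(A),Q_i).
$$

Properties (a)–(c) follow from the bounds above. We check (d) in step 5.

*2) General CPUs: rounding.* Fix a helper, and let $\varphi_i$ be its yield. Slots with $|I_k|=0$ can be omitted from Lemma 1. For the others, let $\ell_k$ be the integer power of two with $\ell_k\le|I_k|<2\ell_k$. Let $\tilde I_k$ be the largest subinterval of $I_k$ with endpoints in $\eta\ell_k\mathbb Z$ and at distance at least $\eta\ell_k$ from both ends of $I_k$.

Each end moves by at most $2\eta\ell_k\le4\eta|\tilde I_k|$. Enlarge each connected component of $\bigcup_{k\in A}\tilde I_k$ by a fraction $4\eta$ of its length at each end. The result covers $\bigcup_{k\in A}I_k$, so

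$$
\Big|\bigcup_{k\in A}\tilde I_k\Big|\le\Big|\bigcup_{k\in A}I_k\Big|\le(1+8\eta)\Big|\bigcup_{k\in A}\tilde I_k\Big|. \tag{8}
$$

Slots with the same pair $(\ell_k,\tilde I_k)$ form a *class*. Class $a$ has interval $\tilde I_a$ and total load $z_a$. For a set $\mathcal C$ of classes, define

$$
\rho_{\mathcal C}(z)=\min_{A\subseteq\mathcal C}\Big(\Big|\bigcup_{a\in A}\tilde I_a\Big|+\sum_{a\in\mathcal C\setminus A}z_a\Big).
$$

Write $\rho$ when $\mathcal C$ contains all classes. A minimum cut never needs to split a class. Lemma 1 and (8) therefore give $\rho\le\varphi_i\le(1+8\eta)\rho$.

*3) Splitting into small blocks.* Suppose $\tilde I_k$ meets $\tilde I_{k'}$. Then $|I_{k'}|\ge\eta\ell_k$. Otherwise $I_{k'}$ would lie in the interior of $I_k$, which is impossible because both endpoints are nondecreasing in the slot index. By symmetry,

$$
\eta\ell_k/2<\ell_{k'}<2\ell_k/\eta.
$$

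A class of scale $\ell'$ that meets a given class of scale $\ell$ has at most $3(1+\ell/\ell')/\eta$ possible left endpoints and $2/\eta$ possible lengths. There are at most $1/\eta$ admissible scales $\ell'$, and their ratios $\ell/\ell'$ sum to at most $4/\eta$. Hence each class meets at most $\Delta=30\eta^{-3}$ classes.

Order the classes by left endpoint. If a class meets a later one, it meets all classes between them. Classes more than $\Delta$ positions apart are therefore disjoint.

Divide the list into consecutive groups of $\Delta$ classes. For each shift $b\in\{1,\dots,1/\eta\}$, delete the groups whose index is congruent to $b$ modulo $1/\eta$. The remaining stretches are the *blocks* of that shift. Each block has at most $r=30\eta^{-4}$ classes, and different blocks have disjoint intervals.

By max-flow min-cut, $\rho_{\mathcal C}$ is the largest total mass that can be placed on the line with density at most one, when class $a$ places at most $z_a$ inside $\tilde I_a$. It is thus additive over the blocks of one shift and nondecreasing in $\mathcal C$. Restrict an optimal placement of all classes to those retained by each shift. Each class is deleted by exactly one shift, so

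$$
(1-\eta)\rho\le\eta\sum_b\ \sum_{\text{blocks }\mathcal B\text{ of }b}\rho_{\mathcal B}\le\rho. \tag{9}
$$

*4) Smoothing a block.* For a block $\mathcal B$ and $A\subseteq\mathcal B$, put

$$
v_a=\operatorname{sm}(z_a,|\tilde I_a|),\qquad
y_A=\Big|\bigcup_{a\in A}\tilde I_a\Big|+\sum_{a\in\mathcal B\setminus A}v_a+\frac1\Lambda\sum_{a\in A}v_a,\qquad
\Phi_{\mathcal B}=\operatorname{sm}\big((y_A)_{A\subseteq\mathcal B}\big).
$$

Replacing $z_a$ by $\min\{z_a,|\tilde I_a|\}$ leaves $\rho_{\mathcal B}$ unchanged. Since $r/\Lambda=\eta$, each of the two layers of soft minima loses a factor of at most $2^\eta$. The last term of $y_A$ is at most $\eta$ times the first. Therefore

$$
2^{-2\eta}\rho_{\mathcal B}\le\Phi_{\mathcal B}\le(1+\eta)\rho_{\mathcal B}. \tag{10}
$$

Define the concave function

$$
\Phi(z)=\Phi_0(z)+\sum_kz_{0,k}+(1+13\eta)\,\eta\sum_{i\ge1}\sum_b\sum_{\mathcal B}\Phi_{\mathcal B}(z).
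$$

Property (a) follows from (8)–(10), because for $\eta\le1/100$,

$$
(1+13\eta)\frac{2^{-2\eta}(1-\eta)}{1+8\eta}\ge(1+13\eta)(1-11\eta)\ge1,\qquad
(1+13\eta)(1+\eta)\le1+15\eta .
$$

The numbers $(\Phi_{\mathcal B}/y_A)^\Lambda$ sum to one, and there are at most $2^r$ of them. Hence $\sum_A(\Phi_{\mathcal B}/y_A)^{\Lambda+1}\in[\frac12,1]$. Each $v_a$ has coefficient $1$ or $1/\Lambda$ in every $y_A$, so

$$
w_a:=\partial\Phi_{\mathcal B}/\partial v_a\in[1/(2\Lambda),\,1]=[1/M,\,1].
$$

For $j$ in class $a$, we have $\partial_j\Phi_{\mathcal B}=w_a\,\psi(z_a/|\tilde I_a|)$. Applying (7) term by term proves (c). Each $j$ lies in at most one block per shift, so $\theta_j\le2+13\eta\le3$. The local term and $\Phi_0$ give the lower bounds in (b).

*5) Formulas.* In both cases, (6) and the chain rule express $\theta_j$ as a formula of bounded depth and order $O(\Lambda)$.

The function $\Phi$ is jointly homogeneous of degree one in $z$ and its capacity constants. These constants are the $\eta$ inside $\Phi_0$, the $Q_i$, the lengths $|\tilde I_a|$, and the lengths of the nonempty unions. By Euler's identity, $\beta$ is the sum of each constant times the corresponding partial derivative. By (6), this is again a formula of the required kind. In particular, $\beta>0$. Each block has at most $2^r\le2^\Lambda$ subsets, which gives the time bound. ∎

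### C. Proof of Lemma 3

*1) Existence and bounds.* The system is finite-dimensional and smooth on the positive orthant. By construction, $U_{i,k}$ and $Z_{i,k}$ are $\mathcal F_k$-measurable.

If $Y\ge5$, then $p_{0,K}=Y\theta_{0,K}\ge5$. This gives $U_{0,K}\ge1$, hence $W\ge1$ and $\dot Y\le0$. Therefore $Y\le5$ and $p_j\le15$, so $U$ and $Z$ are bounded above. Also $|\dot Y|\le Y$ and $\dot Z_j\ge-Z_j$, so no variable reaches zero in finite time. The solution is thus global.

For $\tau\le t$, we have $Z(t)\ge e^{-(t-\tau)}Z(\tau)$ and $Y(t)\le e^{t-\tau}Y(\tau)$. Lemma 2(c) and $m_j\ge2$ give

$$
U_j(t)\le Me^{(\Lambda+2)(t-\tau)}U_j(\tau).
$$

Moreover, $U_j(0)\le(3\kappa y_0/2)^{1/4}\le\eta/n=Z_j(0)$. Consequently,

$$
Z_j(t)=e^{-t}Z_j(0)+\int_0^te^{-(t-\tau)}U_j(\tau)\,d\tau
\ge\frac{U_j(t)}M\Big(e^{-(\Lambda+3)t}+\frac{1-e^{-(\Lambda+3)t}}{\Lambda+3}\Big)\ge\frac{U_j(t)}R .
$$

This proves (a). Both remaining parts use the elementary inequalities

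$$
W\,\frac{1-W}{1+W}\le\frac{1-W}2\le\frac{1-W}{1+W}\qquad(W\ge0). \tag{11}
$$

*2) Energy.* Define

$$
H(t)=\mathsf E\Big[\sum_j\big(p_jU_j-c_jU_j^{m_j}\big)+Y\beta\Big]\ge0 .
$$

Since $p_j=m_jc_jU_j^{m_j-1}$, the derivative of the $j$th summand is $\dot p_jU_j$. Also $\dot\beta=-\dot\theta\cdot Z$. Causality of $U$ and the tower property give

$$
\dot H=\mathsf E\big[\dot YW+Y\dot\theta\cdot(U-Z)\big].
$$

By concavity, $\dot\theta\cdot(U-Z)=\dot Z^{\mathsf T}\nabla^2\Phi(Z)\dot Z\le0$. Thus (11) yields

$$
\dot H\le\tfrac12\mathsf E[Y(1-W)].
$$

Let $u^*$ attain $J$. Lemma 2(a) and concavity imply $1\le\varphi(u^*)\le\beta+\theta\cdot u^*$, using continuity if $u^*$ has zero coordinates. Since $u^*$ is causal,

$$
\mathsf E[Y(1-W)]\le\mathsf E[Y\theta\cdot(u^*-U)]=\mathsf E\sum_jp_j(u_j^*-U_j)\le J-F(U).
$$

The last step uses convexity of the costs. Integrating gives $\int_0^TF(U)\,dt\le TJ+2H(0)$.

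Since $U(0)\le Z(0)$, we have $W(0)\le\Phi(Z(0))\le1$. Hence $H(0)\le y_0\mathsf E W(0)\le y_0$. Jensen's inequality and $T\ge1$ prove (b).

*3) Yield.* Fix a scenario. By (11) and $Y\le5$,

$$
\frac12\int_0^t(1-W)\,d\tau\le\log\frac{Y(t)}{y_0}\le L.
$$

The equation for $Z$ gives

$$
W=\Phi(Z)+\theta\cdot(U-Z)=\Phi(Z)+\frac{d}{dt}\Phi(Z).
$$

Therefore $G(t)=\int_0^t\Phi(Z)\,d\tau$ satisfies $G+\dot G\ge t-2L$. Multiplying by $e^t$ and integrating gives

$$
G(T)\ge T-2L-1=(1-\eta)T.
$$

Let $\bar z=T^{-1}\int_0^TZ\,dt$. Concavity gives $\Phi(\bar z)\ge1-\eta$, so

$$
\varphi(\bar z)\ge\frac{1-2\eta}{1+15\eta}\ge1-17\eta .
$$

Integrating (5) shows that $\bar z\le\bar u+Z(0)/T$. The coordinates of $Z(0)$ sum to $\eta$, so (3) proves (c). ∎

### D. Proof of Lemma 4

*1) An explicit starting point.* Extend the flow to $t\in[-1,0]$ by holding $Y$ and $Z$ at their initial values. In each scenario, introduce the variables

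$$
\Gamma_j(t)=\theta_j(Z(0))^{\min\{t,0\}},
$$

and replace $p_j$ in (4) by $\mathsf E[Y\Gamma_j\theta_j\mid\mathcal F_k]$. Nothing changes for $t\ge0$. At $t=-1$, we have $Y\Gamma_j\theta_j=y_0$ in every scenario, so $p_j(-1)=y_0$.

A conditional expectation is a finite sum with positive constant weights. By Lemma 2(d), the two-term sums $1+W$ and $2RZ_j+U_j$ are therefore formulas in the variables $Y,Z,\Gamma$. They have depth $O(1)$ and order $O(\Lambda)$.

We work with these formulas and their subformulas, over all scenarios and histories. Let $B=O(M\Lambda^2)$ be $2R$ times a common upper bound on their orders. We construct two procedures, using fresh randomness in every call:

- $\mathrm{Draw}(g,t)$, for a sum $g=\sum_lg_l$, returns $l$ with probability $g_l(t)/g(t)$.
- $\mathrm{Slope}(g,t)$ returns a number in $[-B,B]$ with mean $\frac d{dt}\log g(t)$. It is needed only for almost every $t$.

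*2) The procedure Slope.* For a constant, return $0$. For a product, add the outputs for its factors. For a power, multiply the output for its base by the exponent. For a sum, obtain $l=\mathrm{Draw}(g,t)$ and return $\mathrm{Slope}(g_l,t)$. These are the rules for logarithmic derivatives. They never use the numerical values of scenario probabilities.

It remains to treat the variables. For $t<0$, return $0$ for $Y$ and $Z_j$. For $\Gamma_j$, return $\log\theta_j(Z(0))$, which lies in $[-2,2]$ by Lemma 2(b).

For $t>0$, return $0$ for $\Gamma_j$. For $Y$, call $\mathrm{Draw}(1+W,t)$, and return $1$ for the first term and $-1$ for the second.

For $Z_j$, the call $\mathrm{Draw}(2RZ_j+U_j,t)$ provides a coin of bias

$$
\pi=\frac{U_j}{2RZ_j+U_j}\le\frac13,
$$

by Lemma 3(a). We use Theorem 1 of [12]: if $C>1$ and $\zeta\in(0,1)$ are known and $C\pi\le1-\zeta$, then an exact coin of bias $C\pi$ can be generated from at most $9.5C/\zeta$ coins of bias $\pi$ on average. Its auxiliary work is proportional to the number of flips.

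Take $C=2$ and $\zeta=1/3$. Choose $l\ge1$ with probability $2^{-l}$, and let $\xi$ indicate that $l$ independent coins of bias $2\pi$ all succeed. Then

$$
\mathsf E\xi=\frac{\pi}{1-\pi}=\frac{U_j}{2RZ_j}.
$$

Return $2R\xi-1$, whose mean is $\dot Z_j/Z_j$.

Every output for a variable has magnitude at most $2R$, so every output for a formula has magnitude at most $B$. The depth is bounded, and Slope follows only one term of each sum. Thus, when its calls to Draw are exact, Slope makes at most $C_1$ direct calls to Draw on average, for an absolute constant $C_1\ge1$.

*3) The procedure Draw.* First define $\mathrm{Test}(g,t_0,t)$. Generate a Poisson process of rate $2B$ on $(t_0,t)$. Mark each point $\tau$ with probability $(B-\mathrm{Slope}(g,\tau))/(2B)$. The test succeeds if no point is marked. By Poisson thinning, its success probability is

$$
e^{-B(t-t_0)}\,\frac{g(t)}{g(t_0)}. \tag{12}
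$$

At $t=-1$, Draw for a conditional expectation is one simulator call. Every other sum can be evaluated term by term from the given scenario or history, because all $p_j$ equal $y_0$.

For $t>-1$, put $h=1/(8C_1B)$. Let $t_0$ be the last point of the grid $-1,-1+h,-1+2h,\dots$ strictly before $t$. Repeat

$$
l\leftarrow\mathrm{Draw}(g,t_0)
$$

until $\mathrm{Test}(g_l,t_0,t)$ succeeds, and return $l$. If the recursive calls are exact, (12) shows that this rejection sampler is exact.

*4) Termination, exactness and cost.* We use induction over the grid. Assume that Draw is exact at $t_0$, with expected cost at most $C$. Consider $t\in(t_0,t_0+h]$. Call an invocation of Draw *internal* if its time lies in this window. The internal calls form a recursion tree, with the original call at depth $0$.

Temporarily answer all internal calls at depth $d$ by an ideal exact sampler. Working upward from depth $d$, all calls are then exact.

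A trial succeeds with probability at least $e^{-2Bh}\ge1/2$, so a call makes at most two trials on average. Each trial makes at most $2BhC_1=1/4$ direct internal calls on average. An internal call therefore has at most $1/2$ internal children on average. The expected number of internal calls at depth $l\le d$ is at most $2^{-l}$.

The actual procedure agrees with this modified one unless depth $d$ is reached, which has probability at most $2^{-d}$. Letting $d\to\infty$ proves that the actual procedure terminates almost surely and is exact.

It makes at most two internal calls and four calls at $t_0$ on average. Its expected cost is thus at most $4C+2^{O(\Lambda)}n^{O(1)}$. There are $O(BT)$ windows up to time $T$. Since $B\ge\Lambda$ and $T\ge\log n$, every call costs $e^{O(BT)}$ on average.

*5) Estimating the action.* The number $U_j(-1)=(y_0/(m_jc_j))^{1/(m_j-1)}$ is known. Choose $t$ uniformly in $[0,T]$ and output

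$$
U_j(-1)\,e^{B(t+1)}\,\mathbf 1\{\mathrm{Test}(U_j,-1,t)\text{ succeeds}\}.
$$

By (12), the mean is $\bar u_j$. Since $|\frac d{dt}\log U_j|\le B$, the output is at most $e^{2B(T+1)}\bar u_j$.

By Hoeffding's inequality, the average of $O(\eta^{-2}e^{4B(T+1)}\log(2/\delta))$ independent outputs lies in $(1\pm\eta)\bar u_j$ with probability at least $1-\delta$. Multiply this average by $1-2\eta$ to obtain $\hat u_j$. The computation uses only the given history and simulated scenarios. ∎

### E. Proof of Theorem 1

Algorithm 1 is causal, and Step 3 guarantees completion.

The caps in Step 2 give $c_ju_j^{m_j}\le15/m_j\le8$. If Step 3 increases $u_{0,K}$, the new value is at most $D\le1$ and costs at most $1$. The total energy is therefore always at most $8n$. Some estimate fails with probability at most $n\delta$, so failures contribute at most $y_0$ to the expected energy.

Suppose all estimates succeed. The third cap in Step 2 is inactive, because $\hat u_j\le\bar u_j$ and $p_j\le15$. By (3) and Lemma 3(c),

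$$
\varphi(u)\ge(1-3\eta)(1-18\eta)\ge1-\frac\varepsilon2\ge\frac1{1+\varepsilon}=D.
$$

Step 3 then changes nothing, and $u\le(1-\eta)\bar u$. By Lemma 3(b) and (1), the expected energy is at most

$$
(1-\eta)^2(J+2y_0)+y_0\le(1-\eta+3\eta^5)J\le J .
$$

In the original units, $J=J^*((1+\varepsilon)D)$.

Finally, $T=O(\varepsilon^{-1}\log(n\kappa/\varepsilon))$. The factor $M\Lambda^2$ is $O(\varepsilon^{-2})$ for busy/idle CPUs and $O(\varepsilon^{-15})$ in general. Applying Lemma 4 to the $n$ actions gives the stated running times. ∎

### F. Proof of Proposition 1

We use the following gap form of the theorem of Dinur, Guruswami, Khot and Regev [16, Section 4]. Fix $d\ge3$ and $\zeta>0$, and consider $d$-uniform hypergraphs with vertex weights $w_i$ summing to one. It is NP-hard to distinguish those with a vertex cover of weight at most $1/(d-1)+\zeta$ from those in which every vertex cover has weight at least $1-\zeta$. Take $\zeta=1/d$.

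Let the hypergraph have $N$ vertices and $E$ edges. Set $D=1$, and create one helper with an infinite buffer for each vertex. In slot 1, all helpers are busy and $c_{i,1}=w_i+1/(dN)$. In slot 2, exactly the helpers in a uniformly random edge are idle. The other $N+2$ coefficients all equal $\alpha=8E^4(N+2)^3$. Costs are cubic, and $\kappa=\alpha dN$ is valid.

If there is a light cover, send the entire task to each of its helpers in slot 1. The energy is at most $1/(d-1)+2/d\le4/d$.

Suppose instead that every cover has weight at least $1-\zeta\ge1/2$. Fix a feasible policy. Call a point of the task *exposed* if the helpers receiving it in slot 1 do not form a cover.

If at most half of the points are exposed, then $\sum_iw_iu_{i,1}\ge1/4$. By Jensen's inequality, the energy is at least $1/64$.

Otherwise, some edge is missed by a set of points of length at least $1/(2E)$. When that edge is chosen, these points must be handled by the $N+2$ actions with coefficient $\alpha$. The expected energy is then at least

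$$
\frac1E\cdot\frac{\alpha}{(2E(N+2))^3}=1 .
$$

The two cases differ by a factor of at least $d/256$, and $d$ is arbitrary. ∎

### G. Proof of Proposition 2

Take $D=\alpha=1$, $Q_1=0$, cubic costs, $c_{1,1}=\kappa^{-1/2}$ and $c_{1,2}=\kappa^{-1}$. The helper is idle in slot 1. In slot 2, it is busy with probability $p\in\{0,\kappa^{-1/4}\}$. Let $A$ be the event $u_{0,1}+u_{1,1}\ge1/2$.

If $p=0$, then $J^*(D)\le\kappa^{-1}$, while the energy on $A$ is at least $\kappa^{-1/2}/64$. Hence $\Pr(A)\le64\gamma\kappa^{-1/2}$.

If $p=\kappa^{-1/4}$, then $J^*(D)\le\kappa^{-1/2}$, while the conditional expected energy outside $A$ is at least $p/8$. Hence $\Pr(A)\ge1-8\gamma\kappa^{-1/4}$.

Couple the two runs so that each simulator call in slot 1 gives different answers with probability $\kappa^{-1/4}$. The two values of $\Pr(A)$ then differ by at most $\kappa^{-1/4}$ times the expected number of calls when $p=0$. That number is therefore at least $(1-o(1))\kappa^{1/4}$. ∎
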